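# A Short Convergence Proof of Dual Coordinate Ascent for Convex Separable Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wu, Lu, Deng and Fang solve convex separable quadratic programs with several quadratic constraints by updating one multiplier at a time. We prove their convergence theorem by evaluating one elementary inequality at three points. The proof uses no derivative of the dual function, no uniqueness of multipliers, no strong duality theorem and no convergence theorem for coordinate methods. It also removes their nondegeneracy condition and shows that the whole primal sequence converges.

## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
\min_{y\in\mathbb R^n}\quad & f(y)=y^T\Delta y+\alpha^Ty\\
\text{s.t.}\quad & g_i(y)=y^T\Theta_i y+\beta_i^Ty+\sigma_i\le 0,\quad i=1,\dots,m,\\
& y\in B:=[l,u],
\end{aligned}
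\tag{SQPQC}
$$

with data $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$, $\Theta_i=\operatorname{diag}(\theta_i^1,\dots,\theta_i^n)$, $\alpha,\beta_i,l,u\in\mathbb R^n$ and $\sigma_i\in\mathbb R$. We keep the two standing hypotheses of Li et al. [8]:

- **Assumption 1:** $\delta:=\min_j\delta_j>0$, and every $\theta_i^j$ is nonnegative.
- **Assumption 2:** Some $\hat y\in(l,u)$ satisfies $g_i(\hat y)<0$ for all $i$.

The method of [8] visits the constraints cyclically. At each visit it solves the part of the KKT system that belongs to one constraint, with the other multipliers frozen. The main result [8, Theorem 3.4] states that every limit point of the multipliers is dual optimal and that the associated primal point solves (SQPQC). It assumes in addition that

$$
\{y: g_i(y)=0\}\cap\Big\{y: y_j\in\{l_j,\,u_j,\,-\beta_i^j/(2\theta_i^j)\}\text{ for all }j\Big\}=\emptyset,\qquad i=1,\dots,m.
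\tag{C1}
$$

This condition makes each multiplier update unique, so that a general theorem on coordinate descent [2, Proposition 6.5.1] applies.

For linear constraints, dual coordinate ascent goes back to Hildreth [6] and Bregman [3]; see Censor and Zenios [4, Theorem 6.3.1]. Tseng and Bertsekas [15], also for linear constraints, showed that an interior point makes the multipliers bounded and their limit points optimal. Related dual methods for more general convex programs were studied by Oettli [10], Auslender [1] and Tseng [13]. For coordinate descent in general, Grippo and Sciandrone [5] and Tseng [14] showed that convexity can replace uniqueness of the updates, and Hong et al. [7] obtained rates. Hence (C1) could also be removed by citing these works, which would leave the difficulty inside the cited theorem.

We give a direct proof from the equations that the algorithm solves. Three of its ideas are borrowed:

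- The gain in dual value controls the primal step, as in the Hildreth–Bregman analysis.
- A Slater point bounds the multipliers, as in [15].
- Each coordinate is examined at its latest update, as in [7, Lemma 3.2] and [12, Proposition 3].

Our contribution is to show that these ideas alone prove the theorem for nonlinear constraints, because the KKT subsystems can then be passed to the limit as they stand.

Sect. 2 derives the basic inequality from the subsystem for one constraint. Sect. 3 states the algorithm and proves the theorem. Sect. 4 compares the proof with earlier ones.

## 2 The subproblem with a single quadratic constraint

For $\lambda\in\mathbb R^m$ with $\lambda\ge0$, let

$$
\Phi(y,\lambda)=f(y)+\sum_{i=1}^m\lambda_i g_i(y),\qquad L(\lambda)=\min_{y\in B}\Phi(y,\lambda).
$$

The dual problem is

$$
\max_{\lambda\ge0}L(\lambda).\tag{DSQPQC}
$$

The definitions immediately give weak duality:

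$$
L(\lambda)\le\Phi(y,\lambda)\le f(y)\qquad\text{for all }\lambda\ge0\text{ and all feasible }y.\tag{2.1}
$$

### 2.1 The KKT subsystem and the basic inequality

Fix an index $k$ and multipliers $\lambda_i\ge0$ for $i\ne k$. The subsystem called (SKKT) in [8] asks for a number $\lambda_k$, a point $z\in B$ and vectors $\underline\eta,\overline\eta\ge0$ such that

$$
\nabla_y\Phi(z,\lambda)=\underline\eta-\overline\eta,\qquad \underline\eta^T(z-l)=\overline\eta^T(u-z)=0,\tag{2.2}
$$

$$
\lambda_k\ge0,\qquad g_k(z)\le0,\qquad \lambda_kg_k(z)=0.\tag{2.3}
$$

**Proposition 2.1.** *Under Assumption 1, every solution of (2.2)–(2.3) satisfies $L(\lambda)=\Phi(z,\lambda)$ and*

$$
L(\lambda)+\delta\|y-z\|^2\le\Phi(y,\lambda)\qquad\text{for all }y\in B.
$$

*Proof.* Expanding the quadratic $\Phi(\cdot,\lambda)$ at $z$ and using (2.2) gives

$$
\Phi(y,\lambda)-\Phi(z,\lambda)=\underline\eta^T(y-l)+\overline\eta^T(u-y)+(y-z)^T\Big(\Delta+\sum_i\lambda_i\Theta_i\Big)(y-z).
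$$

For $y\in B$ the right-hand side is at least $\delta\|y-z\|^2$. Both claims follow. ∎

### 2.2 Solvability of the subsystem

The convergence proof does not use the next proposition. We include it to show that the algorithm is well defined without (C1). The construction is the one used in [8, 9].

**Proposition 2.2.** *Under Assumptions 1 and 2, the system (2.2)–(2.3) has a solution.*

*Proof.* For $\lambda_k=\tau\ge0$, let $z(\tau)$ minimize $\Phi(\cdot,\lambda)$ over $B$. Its $j$th coordinate is the projection of

$$
-\frac{\alpha_j+\sum_i\lambda_i\beta_i^j}{2\big(\delta_j+\sum_i\lambda_i\theta_i^j\big)}
$$

onto $[l_j,u_j]$. So $z(\tau)$ is continuous in $\tau$, and (2.2) holds with $\underline\eta$ and $\overline\eta$ the positive and negative parts of the gradient.

If $g_k(z(0))\le0$, take $\tau=0$. Otherwise, let $C$ be the difference between the maximum and the minimum of $f+\sum_{i\ne k}\lambda_ig_i$ on $B$. From $\Phi(z(\tau),\lambda)\le\Phi(\hat y,\lambda)$ we get $g_k(z(\tau))\le g_k(\hat y)+C/\tau$, which is negative for large $\tau$. By continuity, $g_k(z(\tau))=0$ for some $\tau>0$. ∎

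## 3 Convergence with multiple quadratic constraints

The iteration of [8] is as follows.

> **Main Algorithm.** Set $\lambda^0=0$. For $t=1,2,\dots$:
>
> 1. Let $k\in\{1,\dots,m\}$ satisfy $k\equiv t\pmod m$.
> 2. Set $\lambda_i^t=\lambda_i^{t-1}$ for $i\ne k$.
> 3. With these multipliers fixed, let $(\lambda_k^t,y^t)$ be any solution $(\lambda_k,z)$ of (2.2)–(2.3).

As in the convergence analysis of [8], the subsystems are solved exactly and there is no cap on the number of iterations.

**Theorem 3.1.** *Under Assumptions 1 and 2, the sequence $\{\lambda^t\}$ is bounded, and each of its limit points $\lambda^*$ solves (DSQPQC). The sequence $\{y^t\}$ converges to an optimal solution $y^*$ of (SQPQC). For each such $\lambda^*$, the point $y^*$ is the unique minimizer of $\Phi(\cdot,\lambda^*)$ over $B$.*

*Proof.* For $t\ge1$ write $L_t=L(\lambda^t)$. By Proposition 2.1, $L_t=\Phi(y^t,\lambda^t)$ and

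$$
L_t+\delta\|y-y^t\|^2\le\Phi(y,\lambda^t)\qquad\text{for all }y\in B.\tag{3.1}
$$

First put $y=y^{t+1}$ in (3.1). Iteration $t+1$ changes only one multiplier $\lambda_k$, so (2.3) gives

$$
L_t+\delta\|y^{t+1}-y^t\|^2\le\Phi(y^{t+1},\lambda^t)=L_{t+1}+\lambda_k^t\,g_k(y^{t+1})\le L_{t+1}.\tag{3.2}
$$

Next put $y=\hat y$ in (3.1) to get

$$
L_t+\sum_i\lambda_i^t\,|g_i(\hat y)|\le f(\hat y).\tag{3.3}
$$

Thus $\{L_t\}$ is nondecreasing and bounded above, so it converges. Then $y^{t+1}-y^t\to0$ by (3.2). Since $L_t\ge L_1$ and every $|g_i(\hat y)|$ is positive, (3.3) shows that $\{\lambda^t\}$ is bounded.

Let $\lambda^*$ be any limit point. As $B$ is compact, $(y^t,\lambda^t)\to(y^*,\lambda^*)$ along a subsequence, for some $y^*\in B$. Fix $i$. For $t\ge m$ in this subsequence, let $s\in(t-m,t]$ be the latest iteration that treated constraint $i$. Then $\lambda_i^s=\lambda_i^t\to\lambda_i^*$. Also $y^s\to y^*$, because fewer than $m$ vanishing steps separate $y^s$ from $y^t$. So (2.3) at iteration $s$ gives, in the limit,

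$$
g_i(y^*)\le0,\qquad \lambda_i^*g_i(y^*)=0.
$$

This holds for every $i$. Hence $y^*$ is feasible and $\lim L_t=\Phi(y^*,\lambda^*)=f(y^*)$. Along the subsequence, (3.1) tends to

$$
f(y^*)+\delta\|y-y^*\|^2\le\Phi(y,\lambda^*)\qquad\text{for all }y\in B.
$$

Therefore $y^*$ is the unique minimizer of $\Phi(\cdot,\lambda^*)$ over $B$, and $L(\lambda^*)=f(y^*)$. By (2.1), both $\lambda^*$ and $y^*$ are optimal.

Finally put $y=y^*$ in (3.1). With (2.1), this gives $\delta\|y^*-y^t\|^2\le f(y^*)-L_t$, which tends to $0$ along the whole sequence. ∎

Theorem 3.1 contains [8, Theorem 3.4], whether the primal point there is read as the limit of the iterates or as the Lagrangian minimizer at $\lambda^*$. If a run stops because $g_i(y^t)\le0$ and $\lambda_i^tg_i(y^t)=0$ for all $i$, then $L_t=f(y^t)$, and the final pair is optimal by (2.1).

The theorem also covers problems in which the updates are not unique. For example, take $n=m=1$, $f(y)=y^2-4y$, $g_1(y)=y^2-1$ and $B=[-1,1]$. Assumptions 1 and 2 hold, (C1) fails, and $z=1$ solves the subsystem with every $\lambda_1\in[0,1]$.

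## 4 Comparison with earlier proofs

The complete argument above consists of Proposition 2.1 and the proof of Theorem 3.1. Beyond algebra and continuity, it uses only the convergence of bounded monotone sequences and the Bolzano–Weierstrass theorem.

**The proof in [8].** That proof obtains the differentiability of $L$ from [11, Theorem 35.8]. It proves that each update is unique, using strong duality, the explicit minimizer and a case analysis under (C1). It then identifies the method with coordinate ascent, invokes [2, Proposition 6.5.1], and returns to the primal problem by duality. None of these steps is needed here.

**General coordinate descent theorems.** The results of [5, 14] avoid uniqueness. To apply them, one must still show that $L$ is differentiable with compact superlevel sets, and afterwards recover the primal solution. Their proofs also have to carry optimality from block to block by induction, because consecutive iterates are not known to approach each other. Our proof needs no such induction. The condition for constraint $i$ involves only $\lambda_i$, which is constant between its updates, and $y$, whose steps vanish. The analysis in [7] requires a Lipschitz gradient for $L$, a descent estimate, an estimate of the remaining gap and a recursion, and it also leaves the primal recovery to be done.

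**Direct proofs for linear constraints.** The proof of [4, Theorem 6.3.1] is the closest in spirit, and it contains the analogue of (3.2). It assumes no Slater point, and it treats feasibility, inactive constraints and active constraints separately. Here (3.3) lets the primal and dual iterates converge along the same subsequence, so a single limit gives feasibility and complementarity with no cases.

We have not examined the proofs in [1, 10, 13], and we claim no priority for the individual inequalities.

## 5 Conclusion

The convergence theorem of Li et al. follows from inequality (3.1), evaluated at the next iterate, the Slater point and the limit point. Condition (C1) is unnecessary. Equality of the primal and dual optimal values, and the existence of optimal multipliers, come out of the proof as conclusions. Separability makes the subsystems cheap to solve but plays no part in the convergence argument.
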